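# How Much Does Node Tightening Save? Search Trees of Random 0–1 Hyperbolic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node tightening recomputes the bounds in a linearized hyperbolic program at every node of a branch and bound tree. We determine its effect on random programs with $m$ ratios in which half of $n\geq m$ items must be chosen. The coefficients are independent draws from a fixed symmetric distribution on a compact positive interval, and $m$ tends to infinity. For six standard relaxations and every rule for branching on the binary variables, the tree has, with high probability, $2^{n-(c+o(1))n/m^{1/2}}$ nodes without tightening and $2^{n-(c'+o(1))n/m^{1/4}}$ nodes with it. The constants are explicit. No relaxation that treats the ratios separately improves the order $n/m^{1/4}$. For uniform coefficients, tightening attains about 93% of the saving in the exponent that exact concave envelopes attain. In contrast, a concave extension of the whole sum needs only $2^{O(n/m^{1/4})}$ nodes.

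**Key words:** Fractional programming, Branch and bound, Bound tightening, Concave extensions, Random instances

## 1. Introduction

A cardinality constrained 0–1 hyperbolic program selects $p$ of $n$ items so as to maximize a sum of ratios:

$$
(CCH)\qquad V=\max\Big\{F(x)=\sum_{i=1}^m g_i(x)\ \Big|\ \sum_{j=1}^n x_j=p,\ x\in\{0,1\}^n\Big\},\qquad g_i(x)=\frac{a_i^Tx}{b_i^Tx}.
$$

This problem and its close relatives arise in facility location, carrier scheduling and assortment planning; see the survey [2].

Saipe [14] bounded (CCH) by maximizing each ratio on its own. Tawarmalani, Ahmed and Sahinidis [16] derived eight reformulations, (R1)–(R8), whose constraints contain bounds on the fractional terms. They proposed to recompute these bounds at every node, a step they called *node tightening*, and observed much smaller trees on random instances. Later relaxations include Lagrangian bounds [8], conic formulations [13, 15], and formulations derived from the boolean quadric polytope [10]. Apart from the higher levels of the hierarchy in [10], all of these link the ratios only through $x$.

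The size of search trees on random data has been studied mainly for integer linear programs. It can be exponential for knapsack problems [4], and it is polynomial for several models with a fixed number of constraints [3, 5]. Closest in spirit to our lower bounds is the argument of Dyer, Frieze and McDiarmid [7] for random quadratic assignment problems, which sets a concentrated objective against a weak relaxation. In continuous optimization, the convergence order of a relaxation is known to govern the number of boxes near an optimum [1, 6]. We know of no earlier estimate of the tree size for the algorithm of [16].

In this paper, we ask how much of the tree node tightening removes, and how much more a better relaxation of each ratio could remove. We take $p=n/2$ and independent coefficients, and let $m\to\infty$ with $n\geq m$. For the distribution and the relaxation (R7) used in the experiments of [16], we prove that, with high probability, every search tree $T$ satisfies

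$$
n-\log_2|T|=(1+o(1))\cdot
\begin{cases}
2.43\ldots\, n/m^{1/2}&\text{with the bounds of the root,}\\
1.39\ldots\, n/m^{1/4}&\text{with node tightening.}
\end{cases}
$$

Replacing every ratio by its exact concave envelope only raises $1.39\ldots$ to $1.50\ldots$. Thus node tightening changes the order of the saving, while further work on individual ratios can change only its constant. The choice of branching variable changes neither. We also show that this barrier disappears when the sum is relaxed as a whole.

The reason for the two orders is simple. The optimum exceeds a typical objective value by order $\sqrt m$. When a fraction $t$ of the variables is free, the relaxation overestimates by order $mt$ without tightening and by order $mt^2$ with it. A typical node is discarded once this error falls below $\sqrt m$.

Section 2 defines the instances, bounds and trees. Section 3 collects estimates on the data, which Section 4 uses to compute the relaxation gaps. The main theorem is proved in Section 5, and the joint relaxation is analyzed in Section 6. Section 7 treats uniform coefficients, proves exponential growth for every fixed $m\geq10$, and revisits the node counts of [16].

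## 2. Random Instances and Their Relaxations

Throughout, $n=2p$. After scaling the mean coefficient to one, we write

$$a_{ij}=1+\alpha_{ij},\qquad b_{ij}=1+\beta_{ij},\qquad \xi_{ij}=(\alpha_{ij},\beta_{ij}).$$

All entries of the matrices $\alpha$ and $\beta$ are independent and have the same fixed distribution. It is symmetric about zero, has positive variance, and is supported in $[-h,h]$ with $h<1$.

Let $P=\{x\in[0,1]^n\mid\sum_jx_j=p\}$. A *node* $N$ fixes some variables at 0 or 1, and we also write $N$ for the resulting face of $P$. We denote the set of free indices by $J$, and put $k=|J|$ and $t=k/n$. Let $x^N$ be the point that agrees with the fixed variables and equals $1/2$ on $J$. The node is *balanced* if $x^N\in P$.

DEFINITION 2.1. A node bound $U$ is *ratio-wise* if

$$U(N)=\sup_{x\in N}\sum_{i=1}^m\chi_i(x),$$

where each $\chi_i$ is concave on $N$ and at least $g_i$ at the binary points of $N$. The functions $\chi_i$ may depend on $N$ in any way.

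Saipe's bound takes $\chi_i$ to be the constant $\max_Ng_i$. The smallest ratio-wise bound is the *envelope bound*, in which $\chi_i$ is the concave envelope of the values of $g_i$ at the binary points of $N$.

We next recall the relaxations of [16]. Given bounds $z^l\leq z\leq z^u$, McCormick's inequalities [12] replace a product $zx_j$ by $zx_j+\rho_j$, where

$$
-(z-z^l)x_j\leq\rho_j\leq(z-z^l)(1-x_j),\qquad -(z^u-z)(1-x_j)\leq\rho_j\leq(z^u-z)x_j. \tag{1}
$$

For ratio $i$, let the variables $g$ and $f$ stand for $g_i(x)$ and $1/b_i^Tx$, and consider three systems:

$$
\begin{aligned}
(S_f)\quad& g=a_i^Tu,\quad b_i^Tu=1,\quad u_j\text{ relaxes }fx_j\text{ as in (1)};\\
(S_g)\quad& b_i^Tv=a_i^Tx,\quad \textstyle\sum_jv_j=pg,\quad v_j\text{ relaxes }gx_j\text{ as in (1)};\\
(S_+)\quad& \textstyle\sum_ju_j=pf,\quad f\geq1/b_i^Tx .
\end{aligned}
$$

The relaxation of (R1) is $(S_f)$, and that of (R7) is $(S_g)$. The relaxations of (R4), (R5), (R6) and (R8) consist of $(S_f)$ and some of the constraints of $(S_g)$ and $(S_+)$. In each case we let $\chi_i(x)$ be the largest feasible $g$, which gives a ratio-wise bound.

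In the *fixed* version, $f^l,f^u,g^l,g^u$ are the extreme values of $1/b_i^Tx$ and $g_i(x)$ over $P$. In the *tightened* version, they are the extreme values over $N$. These extremes are attained at binary points, so they are the bounds computed in [16]. In both versions, the exact values of all terms form a feasible solution for every $x\in N$.

Put $s_j=m^{-1/2}\sum_i(\alpha_{ij}-\beta_{ij})$, and let $x^0$ select $p$ items with the largest $s_j$.

DEFINITION 2.2. A *search tree* for $U$ is a binary tree with root $P$ such that

(a) each internal node is split into $x_j=0$ and $x_j=1$ for some free $j$;

(b) each leaf $N$ is empty or has $U(N)\leq V$;

(c) each internal node $N$ is nonempty and has $U(N)\geq F(x^0)$.

Condition (c) holds under best-bound node selection. It also holds under any selection rule if $x^0$ is the first incumbent. The branching variables are arbitrary. Branching on continuous variables, cuts that couple the ratios, and range reduction based on the objective are outside this model.

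Our constants are expressed through

$$
\mu=\mathbb E|\beta_{11}|,\qquad \nu=\mathbb E|\alpha_{11}-\beta_{11}|,\qquad \sigma^2=\mathbb E(\alpha_{11}-\beta_{11})^2,\qquad\gamma=\sigma\sqrt{2/\pi},
$$

and through the compact convex set $Z\subset\mathbb R^2$ with support function $w\mapsto\mathbb E|w^T\xi_{11}|$. This set is invariant under sign changes and under exchange of the coordinates. The maxima of $y_2$ and of $y_1-y_2$ over $Z$ are $\mu<1$ and $\nu$. Define the positive numbers

$$\theta=1-\min_{y\in Z}\frac{1+y_1}{1+y_2},\qquad\kappa=\max_{y\in Z}\,y_2(y_2-y_1).$$

Table 1 assigns an order $r$ and a constant $\lambda$ to each bound that we analyze.

*Table 1.* Orders and constants. The last column is $c=(\gamma/\lambda)^{1/r}$ for coefficients uniform on $[1,1000]$.

| Bound | $r$ | $\lambda$ | $c$ |
|---|---|---|---|
| Saipe | 1 | $\nu$ | 0.977 |
| (R7), fixed | 1 | $\mu\theta$ | 2.436 |
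| (R1), (R4), (R5), (R6), (R8), fixed | 1 | $\mu\nu/(1+\mu)$ | 2.936 |
| (R1), (R4)–(R8), tightened | 2 | $\mu\nu$ | 1.399 |
| Envelope | 2 | $\kappa$ | 1.507 |

## 3. Estimates on the Random Data

In Sections 3–6, $m\to\infty$ and $n\geq m$ is an arbitrary even number. Every estimate holds on an event whose probability tends to one. Implied constants do not depend on $m$, $n$ or the node. Vector norms are Euclidean and matrix norms are spectral.

An $m\times n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt m+\sqrt n)$ with probability at least $1-2e^{-n}$ [17, Theorem 4.4.5]. Hence

$$\|\alpha\|+\|\beta\|=O(\sqrt n).\tag{2}$$

LEMMA 3.1. *The following estimates hold.*

(a) *Uniformly on $P$, $F(x)=m+\sqrt m\,s^Tx/p+O(1)$. Moreover, $\|s\|^2=O(n)$.*

(b) *Both $V$ and $F(x^0)$ equal $m+(\gamma+o(1))\sqrt m$.*

(c) *For each $\eta>0$ there is $\eta'>0$ such that at most $2^{(1-\eta')n}$ vectors $z\in\{0,1\}^n$ have $|s^Tz|\geq\eta p$.*

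*Proof.* On $P$ we have $b_i^Tx=p+\beta_i^Tx\geq(1-h)p$ and

$$F(x)=m+\frac{\sqrt m}{p}s^Tx-\sum_{i=1}^m\frac{\big((\alpha_i-\beta_i)^Tx\big)(\beta_i^Tx)}{p\,b_i^Tx}.$$

The last sum is $O(1)$ by the Cauchy–Schwarz inequality, (2) and $\|x\|^2\leq p$.

The $s_j$ are independent and symmetric, with variance $\sigma^2$ and bounded fourth moments. By the central limit theorem, $\mathbb E\max(s_j,0)\to\gamma/2$. Chebyshev's inequality gives

$$\sum_js_j=o(n),\qquad\|s\|^2=O(n),\qquad\sum_j\max(s_j,0)=(\gamma+o(1))p.$$

This completes (a).

Select the items with $s_j>0$, and toss a fair coin for those with $s_j=0$. This selects $p+o(n)$ items. Correcting the cardinality changes the sum of the selected $s_j$ by at most $\|s\|\cdot o(\sqrt n)=o(n)$. Hence $s^Tx^0=(\gamma+o(1))p$. Since $x^0$ maximizes $s^Tx$ on $P$, part (b) follows from (a).

For uniformly random $z\in\{0,1\}^n$, Hoeffding's inequality bounds the probability of $|s^Tz-\frac12\sum_js_j|\geq\eta p/2$ by $2\exp(-\eta^2p^2/(2\|s\|^2))$. This gives (c). □

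A branching rule may choose its nodes after seeing the data, so we need estimates that hold for all nodes at once. Fix $\delta>0$, and call a nonempty node *deep* if

$$\delta m^{-1/2}\leq t\leq\delta^{-1}m^{-1/4}.$$

On deep nodes, $t\to0$ and $k\geq\delta\sqrt n\to\infty$.

Let $Y_1,\ldots,Y_m$ be quantities that may depend on a deep node $N$ and on $x\in N$. We write $Y_i\approx Y$, for a constant $Y$, if the $Y_i$ are uniformly bounded and

$$\frac1m\sum_{i=1}^m|Y_i-Y|=o(1)$$

uniformly over the nodes and points considered. We write $Y_i\lesssim Y$ if $Y_i\leq Y_i'$ for some $Y_i'\approx Y$, and define $\gtrsim$ likewise. By Markov's inequality, $\approx$ is preserved by any function that is continuous at the limit and bounded on the values taken.

For $\omega\in[-1,1]^J$, put

$$y_i(\omega)=\frac1k\sum_{j\in J}\omega_j\xi_{ij}.$$

Let $Z_i$ be the set of all these points, and let $Z_i^0$ be the subset obtained from $\sum_j\omega_j=0$. Put

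$$\bar A_i=1+\alpha_i^Tx^N/p,\qquad\bar B_i=1+\beta_i^Tx^N/p,\qquad\bar g_i=\bar A_i/\bar B_i.$$

With $x\in N$ we associate $\omega^x=(2x_j-1)_{j\in J}$. Writing $(y_1,y_2)$ for the coordinates of $y_i(\omega^x)$, we have

$$a_i^Tx/p=\bar A_i+ty_1,\qquad b_i^Tx/p=\bar B_i+ty_2.\tag{3}$$

As $x$ runs through $N$, this point stays in $Z_i$. If $N$ is balanced, it runs through exactly $Z_i^0$. On deep nodes, (3) also shows that $\bar B_i\geq1-h-t$, so all denominators below stay away from zero.

LEMMA 3.2. *On deep nodes and at the root, $\bar A_i\approx1$, $\bar B_i\approx1$, and the Hausdorff distances from $Z_i$ and $Z_i^0$ to $Z$ are $\approx0$. On deep nodes, also $y_i(\omega^x)\approx0$.*

*Proof.* By (2), the sums $\sum_i(\bar A_i-1)^2$ and $\sum_i(\bar B_i-1)^2$ are $O(1)$, and

$$\sum_i\|y_i(\omega^x)\|^2=O(n/k)=O(\sqrt m).$$

All three sums are $o(m)$, which proves the claims on $\bar A_i$, $\bar B_i$ and $y_i(\omega^x)$.

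For $\|w\|\leq1$ and $|\tau|\leq2$, define

$$D_i(w,\tau)=\Big|\frac1k\sum_{j\in J}|w^T\xi_{ij}-\tau|-\mathbb E|w^T\xi_{11}-\tau|\Big|.$$

Fix $J$, $w$, $\tau$ and $\eta>0$. The average of $D_i(w,\tau)$ over $i$ has mean at most $4/\sqrt k$. It depends on $mk$ independent vectors, and changing one of them changes it by at most $4/(mk)$. By McDiarmid's inequality, it exceeds $4/\sqrt k+\eta$ with probability at most $\exp(-\eta^2mk/8)$.

For each $k\geq\delta n/\sqrt m$, there are at most $(e\sqrt m/\delta)^k$ sets of size $k$. The sum of the failure probabilities over all these sets and sizes therefore tends to zero. Each $D_i$ is Lipschitz in $(w,\tau)$ with an absolute constant. Applying the bound on a finite $\eta$-net, and then letting $\eta\to0$, gives $\sup_{w,\tau}D_i(w,\tau)\approx0$.

The support function of $Z_i$ is $k^{-1}\sum_{j\in J}|w^T\xi_{ij}|$. By linear programming duality, that of $Z_i^0$ is

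$$\min_\tau\frac1k\sum_{j\in J}|w^T\xi_{ij}-\tau|,$$

and for $\|w\|\leq1$ the minimum is attained with $|\tau|\leq2$. By symmetry, $\mathbb E|w^T\xi_{11}-\tau|$ is smallest at $\tau=0$. On the unit ball, both support functions are thus within $\sup_{w,\tau}D_i(w,\tau)$ of the support function of $Z$. This bounds the Hausdorff distances. □

LEMMA 3.3. *The fixed bounds satisfy*

$$g_i^l\approx1-\theta,\qquad g_i^u\approx\frac1{1-\theta},\qquad pf_i^l\approx\frac1{1+\mu},\qquad pf_i^u\approx\frac1{1-\mu}.$$

*On deep nodes, the tightened bounds satisfy*

$$\frac{g_i^u-\bar g_i}{t},\ \frac{\bar g_i-g_i^l}{t}\lesssim\nu,\qquad\frac{pf_i^u-1/\bar B_i}{t},\ \frac{1/\bar B_i-pf_i^l}{t}\lesssim\mu,$$

*with $\approx$ in place of $\lesssim$ if the node is balanced.*

*Proof.* The root is balanced and has $t=1$. The first claim follows from (3), Lemma 3.2 and the invariance of $Z$ under exchange of the coordinates. For the second, (3) gives

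$$g_i(x)-\bar g_i=\frac{t(y_1-\bar g_iy_2)}{\bar B_i+ty_2},\qquad\frac{p}{b_i^Tx}-\frac1{\bar B_i}=\frac{-ty_2}{\bar B_i(\bar B_i+ty_2)}.\tag{4}$$

Divide by $t$, take extreme values over $Z_i$ or $Z_i^0$, and apply Lemma 3.2. □

## 4. Relaxation Gaps at Deep Nodes

PROPOSITION 4.1. *Take any bound of Table 1, and put $\Gamma_i(x)=(\chi_i(x)-g_i(x))/t^r$. Then $\Gamma_i(x)\lesssim\lambda$ for deep $N$ and $x\in N$, and $\Gamma_i(x^N)\gtrsim\lambda$ for balanced deep $N$.*

*Proof.* We consider the bounds in turn.

*Saipe's bound.* By (4) and $y_i(\omega^x)\approx0$, we have $(g_i(x)-\bar g_i)/t\approx0$. Both claims now follow from Lemma 3.3.

*The envelope bound.* By (4), $g_i$ is the sum of an affine function on $N$ and $t^2Q_i(y_i(\omega^x))$, where

$$Q_i(y)=\frac{y_2(\bar g_iy_2-y_1)}{\bar B_i(\bar B_i+ty_2)}.$$

The largest difference between $Q_i(y)$ and $y_2(y_2-y_1)$ on $[-1,1]^2$ is $\approx0$. Replacing $Q_i$ by its maximum over $Z_i$ gives an affine overestimator of $g_i$. Therefore

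$$\Gamma_i(x)\leq\max_{Z_i}Q_i-Q_i(y_i(\omega^x))\approx\kappa.$$

Now let $N$ be balanced, and let $y$ maximize $Q_i$ on $Z_i^0$. The polytope $\{x\in N\mid y_i(\omega^x)=y\}$ is cut from a cube by three equations, so it has a vertex with at most three fractional coordinates. These coordinates have an integral sum and can be rounded without changing it. We obtain a binary $z\in N$ with $y'=y_i(\omega^z)=y+O(1/k)$. The point $2x^N-z$ is also a binary point of $N$, and it corresponds to $-y'$. By concavity of $\chi_i$,

$$\Gamma_i(x^N)\geq\tfrac12\big(Q_i(y')+Q_i(-y')\big)\approx\kappa.$$

*Upper estimates for the linearizations.* It suffices to treat $(S_g)$ and $(S_f)$, since further constraints can only lower $\chi_i$. In (1), $\rho_j=0$ when $x_j$ is binary. In general $|\rho_j|\leq(z^u-z^l)/4$, because the smaller of two nonnegative numbers is at most their geometric mean. Together with the first pair of inequalities in (1), this gives, for any coefficients $e_j$,

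$$\sum_je_j\rho_j\leq\min\Big\{\frac{z^u-z^l}{4}\sum_{j\in J}|e_j|,\ \ \frac{z-z^l}{2}\sum_{j\in J}\big(|e_j|-e_j\omega^x_j\big)\Big\}.\tag{5}$$

Take an optimal solution of $(S_g)$, and put $\rho_j=v_j-gx_j$. Then $\sum_j\rho_j=0$, and so

$$g-g_i(x)=\frac1{b_i^Tx}\sum_je_j\rho_j\qquad\text{with }e_j=-\beta_{ij}.$$

By Lemma 3.2, the averages of $|e_j|$ and $e_j\omega_j^x$ over $J$ are $\approx\mu$ and $\approx0$. Also $k/(t\,b_i^Tx)\approx2$. With tightened bounds, $(g^u-g^l)/t\lesssim2\nu$, and the first term of (5) gives $\Gamma_i\lesssim\mu\nu$. With fixed bounds, $\rho_j=O(1)$ implies $g=g_i(x)+O(t)$, so $g-g^l\approx\theta$. The second term of (5) then gives $\Gamma_i\lesssim\mu\theta$.

Take next an optimal solution of $(S_f)$. Put $\rho_j=u_j-fx_j$ and $e_j=a_{ij}-g_i(x)b_{ij}$. Since $\sum_je_jx_j=0$,

$$g-g_i(x)=\sum_je_ju_j=\sum_je_j\rho_j.$$

Each $e_j$ differs from $\alpha_{ij}-\beta_{ij}$ by at most $2|g_i(x)-1|\approx0$. The averages of $|e_j|$ and $e_j\omega_j^x$ over $J$ are therefore $\approx\nu$ and $\approx0$. Recall that $k=2tp$. With tightened bounds, $p(f^u-f^l)/t\lesssim2\mu$, and (5) gives $\Gamma_i\lesssim\mu\nu$. With fixed bounds, $\rho_j=O(1/p)$, so $b_i^Tu=1$ implies $f\,b_i^Tx=1+O(t)$. Hence $p(f-f^l)\approx\mu/(1+\mu)$, and (5) gives $\Gamma_i\lesssim\mu\nu/(1+\mu)$.

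*Lower estimates for the linearizations.* Let $N$ be balanced and $x=x^N$, so that $g_i(x)=\bar g_i$. We set $\rho_j=0$ outside $J$. On $J$, condition (1) reads

$$|\rho_j|\leq\tfrac12\min\{z-z^l,\,z^u-z\}.$$

For $(S_g)$, put

$$\Delta=\min\{\bar g_i-g^l,\,g^u-\bar g_i\},\qquad\zeta=\frac{\Delta}{1+t/\bar B_i}.$$

Choose $\omega$ with zero sum so that $y=y_i(\omega)$ maximizes $y_2$ on $Z_i^0$. Then $y_2\approx\mu$. The values

$$\rho_j=-\zeta\omega_j/2,\qquad g=\bar g_i+\zeta ty_2/\bar B_i$$

satisfy the equations of $(S_g)$. The value $g$ lies inside its bounds by at least $\Delta-\zeta t/\bar B_i=\zeta$, so (1) holds. By Lemma 3.3, $\Delta/t\approx\nu$ for tightened bounds and $\Delta\approx\theta$ for fixed bounds. Thus $(g-\bar g_i)/t^r$ is $\approx\mu\nu$ and $\approx\mu\theta$, respectively. This settles (R7).

For $(S_f)$ and $(S_+)$, note that $(\nu/2,-\nu/2)\in Z$. Indeed, it is the midpoint of a maximizer $y$ of $y_1-y_2$ and its image $(-y_2,-y_1)$. Take the nearest point of $Z_i^0$, and replace it by zero if its second coordinate is positive. The replacement affects only $o(m)$ ratios. We obtain $\omega$ with zero sum such that $y=y_i(\omega)\approx(\nu/2,-\nu/2)$ and $y_2\leq0$. Put

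$$\Delta'=\min\{1/\bar B_i-pf^l,\ pf^u-1/\bar B_i\},\qquad\zeta'=\frac{\Delta'}{1+t/\bar B_i},$$

and set

$$\rho_j=\frac{\zeta'\omega_j}{2p},\qquad pf=\frac{1-\zeta'ty_2}{\bar B_i},\qquad g=\bar g_i+\zeta't(y_1-\bar g_iy_2).$$

Substitution verifies the equations of $(S_f)$ and $(S_+)$, and $y_2\leq0$ gives $f\geq1/b_i^Tx$. As before, $pf$ lies inside its bounds by at least $\zeta'$, so (1) holds. By Lemma 3.3, $(g-\bar g_i)/t^r$ is $\approx\mu\nu$ for tightened bounds and $\approx\mu\nu/(1+\mu)$ for fixed bounds.

It remains to satisfy all three systems together. For given $x$, the system $(S_g)$ shares only the variable $g$ with the pair $(S_f),(S_+)$. Each side admits an interval of values of $g$ that contains $\bar g_i$. The smaller of the two maxima is therefore feasible for all three systems. Finally, $(-\nu/2,\nu/2)\in Z$ and $\nu\leq2\mu$ give

$$\mu\theta\geq\frac{\mu\nu}{1+\nu/2}\geq\frac{\mu\nu}{1+\mu}.$$

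So the smaller constant is the one listed in Table 1. This settles (R1), (R4), (R5), (R6) and (R8). □

## 5. Size of the Search Tree

THEOREM 5.1. *Fix a distribution as in Section 2 and a bound of Table 1, and put $c=(\gamma/\lambda)^{1/r}$. Let $m\to\infty$ with $n=2p\geq m$. With probability tending to one, every search tree $T$ for this bound satisfies*

$$\log_2|T|=n-(c+o(1))\frac{n}{m^{1/(2r)}},$$

*where the error term is uniform over all trees.*

*Proof.* Fix $0<\varepsilon<1$ and put $k_*=cn/m^{1/(2r)}$. Choose even integers $k_\pm=(1\pm\varepsilon+o(1))k_*$. Choose $\delta$ so small that nonempty nodes with $k_\pm$ free variables are deep. For $t=k_\pm/n$,

$$m\lambda t^r=\big((1\pm\varepsilon)^r+o(1)\big)\gamma\sqrt m.\tag{6}$$

Put $\eta=\varepsilon\gamma/4$, and call $z\in\{0,1\}^n$ *exceptional* if $|s^Tz|\geq\eta p$. By Lemma 3.1, at most $2^{(1-\eta')n}$ vectors are exceptional. Changing the free coordinates of a deep node changes $s^Tx$ by at most $\|s\|\sqrt k=o(n)$.

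*Lower bound.* Cut $T$ at depth $n-k_+$. Continue to branch arbitrarily at shallower leaves until the tree is complete to this depth. The last level partitions $\{0,1\}^n$, and the number of balanced nodes on it is

$$\binom{n-k_+}{(n-k_+)/2}\geq\frac{2^{n-k_+}}{n+1}.$$

A balanced node with $s^Tx^N\leq-2\eta p$ contains an exceptional vector. Since $k_+=o(n)$, at least half of the balanced nodes have $s^Tx^N>-2\eta p$. For each of them, Lemma 3.1, Proposition 4.1 and (6) give

$$U(N)\geq\sum_i\chi_i(x^N)\geq m+\big((1+\varepsilon)\gamma-2\eta-o(1)\big)\sqrt m>V.$$

For every bound of Table 1, passing to an ancestor enlarges the face and does not lower any $\chi_i$. Hence no ancestor of $N$ is a leaf of $T$, and $N$ belongs to $T$. It follows that $|T|\geq2^{n-k_+}/(2n+2)$.

*Upper bound.* Fewer than $2^{n-k_-+1}$ nodes have depth at most $n-k_-$. Every other node descends from an internal node $N$ with $k_-$ free variables. By Definition 2.2(c), Proposition 4.1 and (6), some $x\in N$ satisfies

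$$F(x^0)\leq F(x)+\big((1-\varepsilon)\gamma+o(1)\big)\sqrt m.$$

By Lemma 3.1, $s^Tx\geq(\varepsilon\gamma-o(1))p$. All $2^{k_-}$ binary vectors that agree with the fixed variables of $N$ are therefore exceptional. So there are at most $2^{(1-\eta')n-k_-}$ such nodes, each with fewer than $2^{k_-+1}$ descendants. Consequently,

$$|T|\leq2^{n-k_-+1}+2^{(1-\eta')n+1}\leq2^{n-k_-+2}.$$

Since $k_*\geq c\sqrt n$, terms of order $\log n$ are $o(k_*)$. As $\varepsilon$ was arbitrary, the theorem follows. □

The theorem places no upper limit on $n$. For any prescribed accuracy, it thus applies to every sufficiently large fixed $m$ and all even $n\geq m$.

COROLLARY 5.2. *Under the assumptions of Theorem 5.1, the following hold with probability tending to one.*

(a) *Let $T$ be a search tree for a fixed relaxation of Table 1, and $T'$ one for a tightened relaxation of Table 1. Whatever the two branching rules are,*

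$$\log_2\frac{|T|}{|T'|}=\Big(\sqrt{\frac{\gamma}{\mu\nu}}+o(1)\Big)\frac n{m^{1/4}}.$$

(b) *Every search tree $T$ for every ratio-wise bound satisfies*

$$\log_2|T|\geq n-\Big(\sqrt{\frac\gamma\kappa}+o(1)\Big)\frac n{m^{1/4}}.$$

*Proof.* Part (a) follows by subtraction. A leaf that satisfies Definition 2.2(b) for a ratio-wise bound also satisfies it for the envelope bound. The lower bound in Theorem 5.1 did not use Definition 2.2(c), so (b) follows. □

REMARK 5.3. Part (b) covers every valid convex formulation in which the auxiliary variables and constraints of different ratios are linked only through $x$. The formulation may have any size and may be rebuilt at every node. This includes the conic relaxations of [13, 15] and the base relaxation of [10], when applied to (CCH).

## 6. A Joint Concave Extension

The envelope bound is weak because each ratio writes $x^N$ as the midpoint of its own pair of binary points. A relaxation of the whole sum does not allow this. We use the classical diagonal perturbation [9, 11]; only its analysis is new. With the bounds of the root, put

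$$\Lambda=\big(\max_if_i^u\big)^2\,\|\beta\|\,\big(\|\alpha\|+\|\beta\|\max_ig_i^u\big),\qquad\chi(x)=F(x)+\Lambda\sum_{j=1}^nx_j(1-x_j).$$

THEOREM 6.1. *The function $\chi$ is concave on $P$ and equals $F$ at its binary points. For the instances of Section 2, with $m\to\infty$ and $n=2p\geq m$, the following holds with probability tending to one. Every search tree $T$ for the bound $U(N)=\max_N\chi$ satisfies*

$$\log_2|T|=O(n/m^{1/4}).$$

*Proof.* Along a direction $d$ with $\sum_jd_j=0$, the second derivative of $F$ at $x\in P$ is

$$-2\sum_{i=1}^m\frac{(\beta_i^Td)\big(\alpha_i^Td-g_i(x)\beta_i^Td\big)}{(b_i^Tx)^2}\leq2\Lambda\|d\|^2.$$

The added term has second derivative $-2\Lambda\|d\|^2$ and vanishes at binary points. This proves the first claim.

By (2), $\Lambda=O(1/n)$, so $\chi\leq F+O(1)$ on $P$. By Lemma 3.1(a), every internal node contains a point $z$ with

$$s^T(x^0-z)\leq Cn/\sqrt m\tag{7}$$

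for a constant $C$. This inequality is linear and the vertices of a node are binary, so we may take $z$ binary.

Let $\tau$ be the $p$th largest of the $s_j$. The left side of (7) is the sum of $|s_j-\tau|$ over the indices with $z_j\neq x_j^0$. Put $\eta=m^{-1/4}$. The number of binary solutions of (7) in $P$ is then at most

$$e^{Cn\eta}\prod_{j=1}^n\big(1+e^{-|s_j-\tau|/\eta}\big)\leq\exp\Big(Cn\eta+\sum_{j=1}^ne^{-|s_j-\tau|/\eta}\Big).$$

By the Berry–Esseen theorem, the distribution function of $s_j$ is within $O(m^{-1/2})$ of the normal one with variance $\sigma^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function adds an error of at most $n^{-1/4}\leq\eta$, with probability tending to one. Every interval of length $\eta$ therefore contains $O(n\eta)$ of the $s_j$. Summing a geometric series shows that the count above is $e^{O(n\eta)}$.

Each binary point lies in at most $n+1$ nodes of $T$. Hence $|T|\leq1+2(n+1)e^{O(n\eta)}$. □

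On the same instances, then, every ratio-wise bound needs $2^{(1-o(1))n}$ nodes, while one concave extension built at the root needs $2^{o(n)}$.

## 7. Uniformly Distributed Coefficients

The experiments of [16] draw the coefficients uniformly from $[1,1000]$. After scaling, this is the uniform distribution on $[-h,h]$ with $h=999/1001$.

### 7.1. THE CONSTANTS

Integration gives $\mathbb E|\beta_{11}-q\alpha_{11}|=h(3+q^2)/6$ for $0\leq q\leq1$. Hence $\mu=h/2$ and $\nu=2h/3$, while $\gamma=2h/\sqrt{3\pi}$. The boundary of $Z$ consists of the arc

$$\mathbb E\big[\operatorname{sign}(\beta_{11}-q\alpha_{11})\,\xi_{11}\big]=h\Big(-\frac q3,\ \frac{3-q^2}{6}\Big),\qquad0\leq q\leq1,\tag{8}$$

and its images under the symmetries of $Z$. The number $1-\theta$ is the root in $(0,1)$ of $1-q=h(3+q^2)/6$, so $\theta=0.5349\ldots$. Moreover,

$$\kappa=\frac{h^2}{36}\max_{0\leq q\leq1}(3-q^2)(3+2q-q^2)=0.2873\ldots\,h^2.$$

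These values give the last column of Table 1. The saving in the exponent from node tightening is asymptotically the fraction $\sqrt{\kappa/(\mu\nu)}=0.928\ldots$ of the largest saving available to a ratio-wise bound.

### 7.2. A FIXED NUMBER OF RATIOS

Exponential growth already occurs at values of $m$ tested in [16].

PROPOSITION 7.1. *There is $\delta_0>0$ with the following property. Fix $m\geq10$, let $n=2p\to\infty$, and draw the coefficients independently and uniformly from $[1,1000]$. With probability tending to one, every search tree for every ratio-wise bound has at least $2^{\delta_0n}$ nodes.*

*Proof.* We use (3) at the root. By the law of large numbers, $\bar A_i$ and $\bar B_i$ tend to one, and $n^{-1}\sum_j|\beta_{ij}|\to h/2$. The Gram matrix of the $2m$ rows of $\alpha$ and $\beta$, divided by $n$, tends to $(h^2/3)I$. So, for all $x\in P$, we have $\sum_i\|y_i(\omega^x)\|^2\leq1/3$, and each of these points has $|y_2|\leq1/2$. For such a point,

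$$\frac{1+y_1}{1+y_2}=1+y_1-y_2+\frac{y_2(y_2-y_1)}{1+y_2}\leq1+\sqrt2\,\|y\|+\frac52\|y\|^2.$$

Summing over the ratios gives $V\leq m+\sqrt{2m/3}+5/6+o(1)<1.35m$.

For ratio $i$, put $\omega_j=\operatorname{sign}(\beta_{ij}-\alpha_{ij}/3)$. Then $\sum_j\omega_j=o(n)$, and by (8), $y_i(\omega)\to y=h(-1/9,13/27)$. The mean of $g_i$ at the two points with coordinates $(1\pm\omega_j)/2$ tends to

$$\frac{1-y_1y_2}{1-y_2^2}>1.369.$$

Any node of depth at most $\delta_0n$ contains a balanced node $N$ of depth at most $2\delta_0n$. Restrict $\omega$ to the free set of $N$, and reverse $O(\delta_0n)+o(n)$ signs to make its sum zero. This gives two binary points of $N$ with midpoint $x^N$. They differ from the two points above in $O(\delta_0n)+o(n)$ coordinates, so the mean of $g_i$ changes by $O(\delta_0)+o(1)$.

For small $\delta_0$, every envelope is therefore at least $1.36$ at $x^N$. Thus every node of depth at most $\delta_0n$ has a bound of at least $1.36m>V$ and cannot be a leaf. □

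### 7.3. COMPARISON WITH REPORTED NODE COUNTS

Tables 8–10 of [16] report node counts for (R7), with and without tightening, on five instances with $n=20$ and $p=10$ for each of three values of $m$. In Table 2, $S$ is $\log_2\binom{20}{10}$ minus the mean binary logarithm of these counts. Measuring from $\binom np$ rather than $2^n$ makes no difference in Theorem 5.1, although it does at this size.

*Table 2.* Savings in the exponent, computed from the node counts of [16].

| $m$ | $S$, fixed | $S\,m^{1/2}/n$ | $S$, tightened | $S\,m^{1/4}/n$ |
|---|---|---|---|---|
| 5 | 12.0 | 1.35 | 14.5 | 1.08 |
| 10 | 9.2 | 1.46 | 12.0 | 1.07 |
| 20 | 6.5 | 1.46 | 9.8 | 1.04 |

Both rescaled columns are nearly constant, in line with the two powers of $m$ in Theorem 5.1. They lie below the limiting constants $2.44$ and $1.40$. The instances are small and the two sets of counts come from different codes, so this comparison is only an illustration.
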